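\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{A switching cost can leave only order $\sqrt n$ of $n$ sellers competing for switchers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each consumer starts at one of $n$ identical sellers, sees all prices, and pays a fixed cost to buy elsewhere. Valuations are independent and bounded, with a continuous density that is positive at the top. For a generic non-prohibitive switching cost and large $n$, every equilibrium, pure or mixed, splits the market. Order $\sqrt n$ discounters serve the switchers at a markup of order $1/\sqrt n$, against $1/n$ under free switching. The other sellers keep a markup that does not vanish. With an increasing hazard rate, costlier switching raises both markups. If the density is smooth and a nondegeneracy condition holds, then the set of $n$ for which a pure equilibrium exists has natural density exactly one half.
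\end{abstract}

A shop has two sources of customers. Some are already inside and would have to travel, or open a new account, to buy anywhere else. The others are in rival shops and come over only for a good enough offer. When there are many rivals, the second group is far larger than the first, but winning any of it takes a price close to cost. A shop with a single price tag may therefore give up on the switchers and live off its own visitors. How many shops keep competing for the switchers?

This paper answers the question in the model of \cite{heinsalu2021}. Identical sellers set prices simultaneously. Each consumer arrives at a random seller, learns all prices and her valuations for all products, and then buys there, pays $s$ to buy elsewhere, or exits. Valuations are independent draws from $[0,1]$. For this introduction, suppose their density is continuous and equals $a>0$ at the top. Suppose also that $s$ is positive, is not prohibitive, and lies outside a countable exceptional set.

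The answer is that order $\sqrt n$ of the $n$ sellers compete. A seller that serves only its own visitors earns order $1/n$. If $m$ sellers compete for the switchers, then each has a markup of order $1/m$ and a market share of order $1/m$. The two activities pay the same when $m^2$ is of order $n$. This calculation takes for granted that prices form two clusters. Theorem~\ref{thm:main} proves that they do in every Nash equilibrium, including the mixed and the asymmetric ones. It determines both prices, the number of discounters and each firm's profit, with exact leading constants. No concavity of demand is assumed.

The switching cost thus changes the rate at which competition works. Under free switching the markup is about $1/(an)$. Under costly switching even the lowest markup in the market is of order $1/\sqrt n$, and industry profit stays bounded away from zero. The theorem also covers densities that vanish at the top like a power, and switching costs that shrink as $n$ grows. The second case locates the point at which the market splits: $s\approx 2/(a\sqrt n)$.

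The second result concerns pure equilibria. The number of discounters in such an equilibrium is an integer, at which no discounter wants to raise its price and no expensive seller wants to join the discounters. For a smooth density and a nondegenerate $s$, these two conditions confine the number to an explicit interval whose length tends to $1/2$. A pure equilibrium exists when the interval contains an integer, up to a vanishing error at the endpoints. Existence therefore holds and fails in alternating runs of $n$, each outcome occurring for half of all market sizes (Theorem~\ref{thm:pure}).

\textbf{An example.}
Let valuations be uniform, production costless and $0<s<1$. In a large market, about $m=\sqrt{2(2-s)n}/s$ sellers charge about $1/m$ and together serve a fraction $1-s/2$ of the consumers. The remaining sellers charge about $s/2$. Industry profit tends to $s^2/4$. With $s=1/2$ and ten thousand sellers, the formula gives roughly 350 discounters, who make three quarters of the sales.

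\subsection*{Literature}

The model is due to \cite{heinsalu2021}, who argues that equilibria among identical firms are symmetric and that prices fall in $s$, the more surely the more firms there are (his Lemma~2, Theorem~4 and Proposition~5). The results below disagree with this in large markets, even for uniform valuations, which satisfy his conditions. His derivatives of the first order condition leave out the boundary term that arises because the density drops to zero at the highest valuation.\footnote{The term matters already in a uniform duopoly with zero cost. At a common price $P<1-s$, a firm's demand is $[1-P(P+s)]/2$ and has slope $-(1-s/2)$ in its own price. The first order condition reduces to $P^2+2P=1$, which does not involve $s$.} None of his results is used here.

\textbf{Large differentiated markets.}
At $s=0$ the model is that of \cite{perloff1985}, with an outside option. \cite{gabaix2016} derive the asymptotic symmetric markup in the Perloff--Salop model from extreme value theory. The function $\rho$ in~\eqref{eq:rho} is their formula. The contribution here is to show that under a switching cost it must be evaluated at an endogenous and much smaller number of firms, to find that number, and to do so for all equilibria.

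\textbf{Captive customers.}
The choice between exploiting captive buyers and chasing mobile ones is familiar from homogeneous-good markets. \cite{shilony1977} has the same kind of switching cost as this paper, and obtains mixed pricing. \cite{salop1977} obtain two-price equilibria in which cheap and expensive shops earn the same. In \cite{rosenthal1980}, entry pushes sellers towards their captive buyers and raises prices. In the model of \cite{varian1980}, the number of sellers that ever discount can be anything from two to $n$, depending on the equilibrium \citep{baye1992}. Product differentiation removes the corresponding indeterminacy in the present setting: the expected number of discounters is asymptotically the same in all equilibria. To my knowledge, the rates in Theorem~\ref{thm:main} and the existence pattern in Theorem~\ref{thm:pure} are new.

\textbf{Other work on switching costs.}
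In the dynamic duopoly of \cite{farrell1988}, one firm serves old customers and the other new ones, because their customer bases differ. The firms here start with equal bases. \cite{arie2014} show that a small switching cost may lower prices even for myopic firms, and \cite{chen2026} compute this effect in a logit duopoly. Those results fix the number of firms and take $s$ small, so they do not conflict with the ones below.

Section~\ref{sec:model} describes the market and Section~\ref{sec:results} characterises its equilibria. Section~\ref{sec:ext} allows price discrimination and discusses the limits of the analysis.

\section{Many sellers with their own visitors}
\label{sec:model}

There are $n$ firms with marginal cost $c\in[0,1)$. They simultaneously choose prices in $[c,1]$, equivalently markups $p_i\in[0,1-c]$. A unit mass of consumers have valuations $v_i$, drawn independently across firms from a cdf $F$ with density $f$. Independently of her valuations, each consumer starts at each firm with probability $1/n$. Knowing all prices and valuations, she gets $v_i-c-p_i$ by buying from her initial firm $i$, gets $v_j-c-p_j-s$ by buying from $j\neq i$, and gets zero by exiting. The switching cost is not prohibitive: $0\le s<1-c$.

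It is convenient to work with the \emph{mismatch} $x_i=1-v_i$, which has cdf $G$ and density $g$. Throughout, $G$ is strictly increasing on $[0,1]$, $g$ is continuous on $[0,1]$, and
\begin{equation}
\label{eq:tail}
g(x)\sim a\alpha x^{\alpha-1}\quad\text{as }x\downarrow0,\qquad\text{for some }a>0,\ \alpha\ge1.
\end{equation}
Here $\sim$ means that the ratio tends to one. The leading case is $f(1)>0$, in which $\alpha=1$ and $a=f(1)$. Outside $[0,1]$, set $g=0$. By~\eqref{eq:tail}, there are $a_0,a_1>0$ such that
\begin{equation}
\label{eq:a01}
G(x)\ge a_0x^\alpha\ \text{ on }[0,1],\qquad g(x)\le a_1\alpha x^{\alpha-1}\ \text{ on }(0,\infty).
\end{equation}

Let $r=1-c-s>0$. A consumer who starts at $k$ picks the smallest of $x_k+p_k-s$ (stay), $x_j+p_j$ for $j\ne k$ (switch), and $r$ (exit). Ties have probability zero.

\begin{defi}
An \emph{equilibrium} is a Nash equilibrium of the resulting game among the firms. It may be mixed and asymmetric.
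\end{defi}

Profits are continuous on a compact set of price vectors, so an equilibrium exists \citep{glicksberg1952}. Every markup in the support of an equilibrium strategy is a best response.

Two benchmarks will describe the equilibria. The first is a firm that sells only to its own visitors, when they can get a perfect match at cost by switching. Its profit per visitor is
\begin{equation}
\label{eq:pi}
\pi(s)=\max_{0\le p\le s}pG(s-p).
\end{equation}
When the maximiser is unique, denote it by $h$, and let $Q=1-G(s-h)$ be the fraction of visitors who leave. Uniqueness fails for at most countably many $s$. Indeed, $\pi(s)=\max_{z\in[0,1]}(s-z)G(z)$ is convex, and distinct maximisers $z$ give distinct subgradients $G(z)$.

The second benchmark is the asymptotic markup of $m$ firms under free switching \citep{gabaix2016}:
\begin{equation}
\label{eq:rho}
\rho(m)=\gamma\,(am)^{-1/\alpha},\qquad \gamma=\frac1{\alpha\,\Gamma(2-1/\alpha)}.
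\end{equation}
In the leading case, $\rho(m)=1/(am)$.

\section{How many sellers compete for switchers}
\label{sec:results}

Fix the firms' strategies, and let
\[
T_j(y)=\Pr(x_j+p_j\le y)=\E\, G(y-p_j),\qquad Y_i=\min\Big\{r,\ \min_{j\ne i}(x_j+p_j)\Big\}.
\]
Multiplied by $n$, firm $i$'s expected profit from markup $p$ is
\begin{equation}
\label{eq:u}
u_i(p)=p\,[H_i(p)+A_i(p)],
\end{equation}
where $H_i$ is demand from its own visitors and $A_i$ is demand from switchers:
\begin{gather}
H_i(p)=\E\, G(s+Y_i-p),\qquad A_i(p)=\int_p^\infty g(y-p)W_i(y)\,dy,\notag\\
W_i(y)=\mathbf 1_{\{y<r\}}\sum_{k\ne i}\big[1-T_k(y+s)\big]\prod_{j\ne i,k}\big[1-T_j(y)\big].\label{eq:W}
\end{gather}
The nonincreasing function $W_i(y)/n$ is the probability that a consumer starts at a rival and has no option that beats an offer $x_i+p=y$.

Now take any sequence of equilibria with $n\to\infty$ (possibly skipping some $n$) and switching costs $s_n\to s\in[0,1-c)$. The formulas above are then used with $s_n$ in place of $s$. All error terms are uniform over firms, and $C$ denotes positive constants that do not depend on $n$. Let $\Lambda=\sum_jT_j$. This function is continuous with $\Lambda(0)=0$ and $\Lambda(2)=n$, so there is $\varepsilon=\varepsilon_n>0$ with
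\[
\Lambda(\varepsilon)=1.\qquad\text{Put }K=na\varepsilon^{\alpha+1}.
\]
The first lemma shows that the best offer available to a switcher is of order at most $\varepsilon$. It also shows that profit from a firm's own visitors is as in~\eqref{eq:pi}, up to an error small relative to $K$.

\begin{lemma}
\label{lem:bounds}
Along any such sequence, $\varepsilon\to0$. There is $\kappa>0$ such that for large $n$, all $i$, all $t\ge0$ and all markups $p$,
\begin{gather}
\Pr(Y_i>\varepsilon t)+W_i(\varepsilon t)/n\le Ce^{-\kappa t},\label{eq:exp}\\
0\le pH_i(p)-pG(s_n-p)\le C\varepsilon(s_n+\varepsilon)^\alpha.\label{eq:home}
\end{gather}
Moreover, $\varepsilon(s_n+\varepsilon)^\alpha=o(K)$.
\end{lemma}
\begin{proof}
Fix $y\in(0,1-c-s)$ with $G(y)\le1/2$, and suppose $\varepsilon\ge y$. Then $\Lambda(y)\le1$ and $T_j(y)\le1/2$ for all $j$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, for large $n$ we get
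\[
W_i(y)\ge(n-1)[1-G(y+s_n)]e^{-2}\ge n/C.
\]
Hence $u_i(y/2)\ge(y/2)G(y/2)W_i(y)\ge n/C$ for every $i$. But the average over firms of the equilibrium values of $u_i$ is industry profit, which is at most one. So $\varepsilon<y$ for large $n$, and $\varepsilon\to0$.

Let $N=\sum_j\Pr(p_j\le\varepsilon)$. Then $1=\Lambda(\varepsilon)\le NG(\varepsilon)$. For $1\le t\le1/\varepsilon$, \eqref{eq:a01} gives
\[
\Lambda(\varepsilon t)\ge NG(\varepsilon t-\varepsilon)\ge\kappa(t-1)^\alpha\ge\kappa(t-2),\qquad\kappa=a_0/a_1.
\]
Both terms on the left of~\eqref{eq:exp} are at most $e^{2-\Lambda(\varepsilon t)}$, and both vanish when $\varepsilon t\ge1$. This proves~\eqref{eq:exp}.

The middle expression in~\eqref{eq:home} is the expectation of $p[G(s_n+Y_i-p)-G(s_n-p)]$. This quantity is nonnegative and vanishes unless $p\le s_n+Y_i$. By~\eqref{eq:a01} it is at most $a_1\alpha(s_n+Y_i)^\alpha Y_i$. Now~\eqref{eq:home} follows from~\eqref{eq:exp}.

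Because $N>0$, some firm $i$ has a best response $p\le\varepsilon$. At that markup, $pA_i(p)\le CK$ by~\eqref{eq:a01} and~\eqref{eq:exp}, and $pH_i(p)\le C\varepsilon(s_n+\varepsilon)^\alpha$ by~\eqref{eq:a01} and~\eqref{eq:home}. Every firm can secure $u_i\ge\pi(s_n)\ge a_0(s_n/2)^{\alpha+1}$. Dividing by $\varepsilon^{\alpha+1}$,
\[
(s_n/\varepsilon)^{\alpha+1}\le C\big[n+(1+s_n/\varepsilon)^\alpha\big].
\]
Thus $s_n/\varepsilon=O(n^{1/(\alpha+1)})$, and $\varepsilon(s_n+\varepsilon)^\alpha=O(n^{\alpha/(\alpha+1)}\varepsilon^{\alpha+1})=o(K)$.
\end{proof}

The next lemma shows that in the limit, profit from switchers has a single peak, however the rivals randomise. It uses the theorem of \cite{prekopa1973}: integrating one variable out of a jointly log-concave function leaves a log-concave function. The application of that theorem to price competition goes back to \cite{caplin1991}. Here it is applied only to the limit, which is why $f$ need not be log-concave.

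\begin{lemma}
\label{lem:limit}
Every subsequence has a further subsequence with the following properties. The functions $\lambda_n(t)=a\sum_j\E(\varepsilon t-p_j)_+^\alpha$ converge pointwise to some $\lambda:[0,\infty)\to[0,\infty]$ with $\lambda(1)=1$. The averages $\frac1n\sum_k[1-T_k(s_n)]$ converge to some $\bar Q>0$. Uniformly in $i$ and $p$,
\begin{equation}
\label{eq:A}
pA_i(p)=\bar QK\,[\psi(p/\varepsilon)+o(1)],\qquad
\psi(q)=q\int_q^\infty\alpha(t-q)^{\alpha-1}e^{-\lambda(t)}dt .
\end{equation}
The function $\psi$ is continuous, tends to zero at infinity, and has a unique maximiser $q^*>0$, with $\psi(q^*)>0$.
\end{lemma}
\begin{proof}
Each $\lambda_n$ is nondecreasing and, since $\alpha\ge1$, convex. Helly's selection theorem gives a pointwise limit $\lambda$ along a subsequence, and $\lambda$ inherits both properties. For fixed $t$, \eqref{eq:tail} and $\varepsilon\to0$ imply $\Lambda(\varepsilon t)=(1+o(1))\lambda_n(t)$. In particular $\lambda(1)=1$. The averages lie in $[1-G(s_n),1]$, so they converge to a positive $\bar Q$ along a further subsequence.

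Fix $t$. We have $T_j(\varepsilon t)\le G(\varepsilon t)\to0$ and $|T_k(s_n+\varepsilon t)-T_k(s_n)|\le\varepsilon t\max g$. So~\eqref{eq:W} gives $W_i(\varepsilon t)/n\to\bar Qe^{-\lambda(t)}$ uniformly in $i$. Write
\[
\frac{\varepsilon qA_i(\varepsilon q)}{K}=\int_q^\infty q\,\frac{g(\varepsilon(t-q))}{a\varepsilon^{\alpha-1}}\,\frac{W_i(\varepsilon t)}{n}\,dt .
\]
Consider the absolute difference between this integrand and $\bar Qq\alpha(t-q)^{\alpha-1}e^{-\lambda(t)}$, and take its supremum over $i$ and $q\in[0,t)$. The supremum tends to zero for each $t$. It is at most $Ct^\alpha e^{-\kappa t}$ by~\eqref{eq:a01} and~\eqref{eq:exp}. Dominated convergence yields~\eqref{eq:A}. The same bound shows that $\psi$ is continuous and tends to zero at infinity.

Clearly $\psi(0)=0$, and $\psi>0$ on $(0,1)$ because $\lambda\le1$ there. The function $\mathbf 1_{\{t>q\}}(t-q)^{\alpha-1}e^{-\lambda(t)}$ is log-concave in $(q,t)$. By Pr\'ekopa's theorem, $\psi(q)/q$ is log-concave. Hence $\log\psi$ is strictly concave on the interval where $\psi>0$, and the maximiser is unique.
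\end{proof}

To state the main theorem, let $M_n$ be the number of discounters at which the two activities pay the same, meaning $Q\rho(M_n)/M_n=\pi(s_n)/n$. Thus
\begin{equation}
\label{eq:M}
M_n=\left(\frac{\gamma Qn}{a^{1/\alpha}\pi(s_n)}\right)^{\alpha/(\alpha+1)},\qquad m_n=\min\{n,M_n\},
\end{equation}
with $M_n=\infty$ if $s_n=0$. Here $Q$ is evaluated at the limit $s$, so $Q=1$ if $s=0$. Call a markup a \emph{discount} if it is at most $2\rho(m_n)$, and \emph{regular} otherwise.

\begin{thm}
\label{thm:main}
Assume~\eqref{eq:tail}. Let $s_n\to s\in[0,1-c)$, and let the maximiser $h$ in~\eqref{eq:pi} be unique at $s$. Along any sequence of equilibria, the following hold uniformly over firms and over markups in the supports of their strategies.
\begin{enumerate}[(i)]
\item The expected number of firms that set a discount is $\sim m_n$, and every discount is $\sim\rho(m_n)$. The expected mass of consumers who buy at a discount tends to $Q$.
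\item Every regular markup is $\sim h$ if $s>0$, and $\sim s_n/(\alpha+1)$ if $s=0$. If $\liminf M_n/n>1$, then there are no regular markups for large $n$.
\item Every firm's profit is $\sim\max\{\pi(s_n),\rho(n)\}/n$.
\end{enumerate}
\end{thm}
\begin{proof}
The conclusions do not depend on a choice of subsequence, so it suffices to prove them along a subsequence as in Lemma~\ref{lem:limit}. By the two lemmas, uniformly in $i$ and $p$,
\begin{equation}
\label{eq:two}
u_i(p)=pG(s_n-p)+\bar QK\psi(p/\varepsilon)+o(K).
\end{equation}
Let $V=\bar QK\psi(q^*)$. Every firm can secure $(1+o(1))V$ with the markup $q^*\varepsilon$. It can also secure $\pi(s_n)$.

\emph{Step 1: two groups of prices.}
Take a sequence of support points with $p/\varepsilon\to q<\infty$. The first term in~\eqref{eq:two} is then $O(\varepsilon s_n^\alpha)=o(K)$. Optimality forces $q=q^*$, and the firm's payoff is $\sim V$. Call a support point \emph{low} if $p\le2q^*\varepsilon$ and \emph{high} otherwise. It follows that $p/\varepsilon\to q^*$ uniformly over low points, and $p/\varepsilon\to\infty$ uniformly over high points.

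For every $n$ some support point is at most $\varepsilon$, so low points exist for large $n$. The firm using one could have secured $\pi(s_n)$. Hence
\begin{equation}
\label{eq:ineq}
\pi(s_n)\le(1+o(1))V .
\end{equation}
At a high point, \eqref{eq:two} gives
\[
(1+o(1))V\le u_i(p)=pG(s_n-p)+o(V)\le\pi(s_n)+o(V).
\]
Together with~\eqref{eq:ineq}, this shows that
\begin{equation}
\label{eq:high}
u_i(p)\sim pG(s_n-p)\sim\pi(s_n)\sim V\quad\text{at all high points.}
\end{equation}
So every firm's equilibrium value of $u_i$ is $\sim V$. If $s>0$, then~\eqref{eq:high} and the uniqueness of $h$ imply that high points converge to $h$. If $s=0$, then $pG(s_n-p)\sim ap(s_n-p)^\alpha$ uniformly on $(0,s_n)$, so high points satisfy $p/s_n\to1/(\alpha+1)$.

\emph{Step 2: the low markup.}
Let $m$ be the expected number of firms that choose a low point. Pass to a subsequence on which $am\varepsilon^\alpha\to\beta\in[0,\infty]$. For fixed $t$, high points eventually contribute nothing to $\lambda_n(t)$. Therefore $\lambda(t)=0$ for $t<q^*$ and $\lambda(t)=\beta(t-q^*)^\alpha$ for $t>q^*$. The case $\beta=0$ contradicts $\lambda(1)=1$, and $\beta=\infty$ contradicts $\psi(q^*)>0$. Thus $0<\beta<\infty$ and $\psi(q)=qJ(q)$, where
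\[
J(q)=\int_0^\infty\alpha x^{\alpha-1}\exp\big\{-\beta(x+q-q^*)_+^\alpha\big\}\,dx .
\]
Direct integration gives $J(q^*)=1/\beta$ and
\[
-J'(q^*)=\int_0^\infty\alpha^2\beta x^{2\alpha-2}e^{-\beta x^\alpha}dx=\beta^{1/\alpha-1}/\gamma .
\]
The condition $\psi'(q^*)=0$ reads $q^*=\gamma\beta^{-1/\alpha}$. Consequently
\begin{equation}
\label{eq:low}
q^*\varepsilon\sim\rho(m),\qquad V\sim\bar Qn\rho(m)/m .
\end{equation}

\emph{Step 3: the number of discounters.}
If $s=0$, then $\bar Q=1=Q$. If $s>0$, then~\eqref{eq:ineq} and~\eqref{eq:low} give $m/n=O(\varepsilon)\to0$. All but a vanishing expected fraction of firms then charge $h+o(1)$, so again $\bar Q=Q$.

Now~\eqref{eq:ineq} says that $m\le(1+o(1))M_n$, and trivially $m\le n$. If there are no high points, then $m=n$. If there are, then $m\sim M_n$ by~\eqref{eq:high}, which is impossible for large $n$ when $\liminf M_n/n>1$. In both cases $m\sim m_n$. Hence for large $n$ the low points are exactly the discounts.

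A firm that sets a discount has expected sales $u_i(p)/(np)\sim Q/m$. This completes (i) and (ii). Finally,
\[
V\sim Qn\rho(m_n)/m_n=\max\{\pi(s_n),Q\rho(n)\}.
\]
If $s=0$ then $Q=1$, and if $s>0$ then eventually $\pi(s_n)>\rho(n)$. This proves (iii).
\end{proof}

For a fixed $s>0$, the theorem gives order $n^{\alpha/(\alpha+1)}$ discounters. Their markup is of order $n^{-1/(\alpha+1)}$, compared with $n^{-1/\alpha}$ at $s=0$. In the leading case,
\[
m_n=\sqrt{\frac{Qn}{a\pi(s)}},\qquad \rho(m_n)=\sqrt{\frac{\pi(s)}{aQn}}
\]
for large $n$. Both kinds of price occur, so a large market has no equilibrium in which all firms set the same deterministic price.

A small friction suffices to split the market. Let $\alpha=1$ and $s_n=\sigma/\sqrt n$ with $\sigma>0$. Then $\pi(s_n)\sim as_n^2/4$, and the fraction of firms that discount tends to $\min\{1,2/(a\sigma)\}$. For $\sigma<2/a$, all markups are asymptotically the same as under free switching. For $\sigma>2/a$, a positive fraction of firms charge about $s_n/2$, which is order $\sqrt n$ times the discounters' markup.

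Because the theorem covers all equilibria, comparative statics need no equilibrium selection.

\begin{cor}
\label{cor:cs}
Suppose in addition that the hazard rate $f/(1-F)$ is strictly increasing on $(0,1)$, as it is for every weakly increasing $f$. Fix $0<s<s'<1-c$. For all large $n$, any equilibrium at $s'$ has higher discount markups, higher regular markups, a higher profit for every firm and a smaller expected number of discounters than any equilibrium at $s$.
\end{cor}
\begin{proof}
A maximiser in~\eqref{eq:pi} is interior, so $z=s-h$ satisfies $h=G(z)/g(z)$ and $z+G(z)/g(z)=s$. By assumption $G/g$ is strictly increasing. Hence $h$ is unique, and $z$, $h$ and $\pi=hG(z)$ strictly increase in $s$, while $Q=1-G(z)$ strictly decreases. Apply Theorem~\ref{thm:main} at $s$ and at $s'$.
\end{proof}

The discounters raise their price because there are fewer of them. A higher switching cost makes a firm's own visitors more valuable, which draws firms out of the contest for switchers.

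\textbf{Pure equilibria.}
The remaining question is whether the two groups can form without randomisation. One extra discounter changes a discounter's profit by a fraction of order $1/\sqrt n$, so the answer requires profits to the next order. For the rest of this section, $s\in(0,1-c)$ is fixed, $\pi=\pi(s)$ and $z=s-h$.

\begin{defi}
\label{def:nondeg}
The market is \emph{nondegenerate} if $g$ is continuously differentiable on $[0,1]$, $g(0)=a>0$, the maximiser $h$ is unique, $2g(z)>hg'(z)$, and $h\ne r$.
\end{defi}

The inequality is the strict second order condition in~\eqref{eq:pi}. Suppose $g$ is as in the definition and the hazard rate is strictly increasing. Then $h$ is unique, $hg'(z)\le g(z)$, and $s+h$ strictly increases in $s$. So at most one value of $s$ is excluded. Define
\begin{gather*}
b=\frac{g'(0)}{a},\qquad\tau=\frac{g(z)}{Q},\qquad\theta=\frac{g(z)-hg'(z)}{2g(z)-hg'(z)},\\
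B=\frac{G(s)}{\pi}-\frac1h-b-\tau(3-2\theta),\qquad
\xi_n=\sqrt{\frac{Qn}{a\pi}}+\frac{B}{2a}.
\end{gather*}

The analysis first assigns roles to the firms and then asks whether any firm wants to change its role. Let $m$ be any sequence of integers with $m\sim M_n$, and put $\eta=1/(am)$. Then
\begin{equation}
\label{eq:scale}
\frac{nQ\eta}{m}=\pi\Big(\frac{M_n}{m}\Big)^2\to\pi,\qquad \frac1n=O(\eta^2).
\end{equation}
Let $\phi(p,y)=pG(s+y-p)$. Choose $\delta\in(0,r)$ so small that $I_H=[h-\delta,h+\delta]$ lies in $(\delta,s)\setminus\{r\}$ and $\phi_{pp}<0$ on $I_H\times[0,\delta]$. Let $I_L=[0,3\eta/2]$. A pure profile is \emph{admissible} if $m$ \emph{low firms} have markups in $I_L$ and the remaining \emph{high firms} have markups in $I_H$. It is a \emph{restricted equilibrium} if, in addition, each firm's markup is optimal within its own interval.

In an admissible profile, $W_i=S_iR_i$ on $[0,r)$, where
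\[
S_i(y)=\Pr(Y_i>y)=\prod_{j\ne i}[1-G(y-p_j)],\qquad
R_i(y)=\sum_{k\ne i}\frac{1-G(y+s-p_k)}{1-G(y-p_k)} .
\]
The denominators are at least $1-G(r)>0$. Thus $R_i$ and its Lipschitz constant are $O(n)$, and $R_i\ge n/C$ on $[0,\delta]$. On $[0,\delta]$, only low firms affect $S_i$. There are $m-1$ or $m$ low rivals, so for some $\kappa>0$,
\begin{equation}
\label{eq:S}
S_i(y)\le Ce^{-\kappa y/\eta}\ \text{ for all }y\ge0,\qquad S_i\ge1/C\ \text{ on }I_L .
\end{equation}
In particular, on $[\delta,r)$ the functions $S_i$ and $W_i$ and their Lipschitz constants are smaller than any power of $\eta$. Such terms are called \emph{negligible}.

\begin{lemma}
\label{lem:concave}
Let the market be nondegenerate and $n$ large. In every admissible profile and for every firm, $u_i'$ is Lipschitz on $I_L$ and on $I_H$. Almost everywhere, $u_i''\le-n/C$ on $I_L$ and $u_i''\le-1/C$ on $I_H$. There is a restricted equilibrium with only two distinct prices.
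\end{lemma}
\begin{proof}
On $[0,s)$, the function $H_i$ has two bounded derivatives. For $p<r$,
\begin{equation}
\label{eq:Aprime}
-A_i'(p)=aW_i(p)+\int_0^1g'(x)W_i(p+x)\,dx .
\end{equation}
Because $W_i$ is nonincreasing, the integral changes by at most $\max|g'|\,W_i(p)(p'-p)$ between $p$ and $p'>p$. For $p>r$, $A_i=0$. Since $r\notin I_H$, the function $A_i$ and its first two derivatives are negligible on $I_H$. There $pH_i(p)=\E\,\phi(p,Y_i)$ and $\Pr(Y_i>\delta)$ is negligible, so $u_i''\le-1/C$.

On $I_L$ we have $W_i\ge n/C$, and the integral in~\eqref{eq:Aprime} is $O(n\eta)$. So $A_i'=-(1+o(1))aW_i$ and $A_i''=-aW_i'+O(n)$. Each low rival adds at most $a+o(1)$ to $-S_i'/S_i$, so $-W_i'/W_i\le(1+o(1))/\eta$. Using $p\le3\eta/2$,
\[
u_i''(p)\le aW_i(p)\big[-2+\tfrac32+o(1)\big]\le-n/C .
\]
Thus each firm's best response within its interval is unique, and hence continuous in the rivals' markups. Map a pair of common markups in $I_L\times I_H$ to the pair of best responses of a low and a high firm. Brouwer's theorem gives a fixed point.
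\end{proof}

\begin{lemma}
\label{lem:second}
Let the market be nondegenerate, and put $U=\pi(1+2\eta/h)$. In any sequence of restricted equilibria, the low markups are $\sim\eta$, the high markups tend to $h$, and
\begin{align}
\max_{I_H}u_i&=U\,[1+o(\eta)]&&\text{for every firm},\label{eq:UH}\\
\max_{I_L}u_i&=U\,(M_n/m)^2\,[1+B\eta+o(\eta)]&&\text{for low firms},\label{eq:UL}\\
\max_{I_L}u_i&=U\,(M_n/m)^2\,[1+B\eta-1/m+o(\eta)]&&\text{for high firms}.\label{eq:UD}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: the interval $I_H$.}
Here $u_i(p)=\E\,\phi(p,Y_i)$ up to negligible terms, and likewise for the derivative. We have $\phi_p(h,0)=0$ and, by~\eqref{eq:S}, $\E Y_i=O(\eta)$. So $u_i'(h)=O(\eta)$, and by Lemma~\ref{lem:concave} the maximiser on $I_H$ is $h+O(\eta)$. At $(h,0)$ we have $-\phi_{py}/\phi_{pp}=\theta$ and $\phi_y=hg(z)=G(z)=\pi/h$. Expanding $\phi_p$ and $\phi$ to first order, with~\eqref{eq:S} controlling the remainders, gives for every firm
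\begin{equation}
\label{eq:env}
\arg\max_{I_H}u_i=h+\theta\,\E Y_i+o(\eta),\qquad
\max_{I_H}u_i=\pi+\frac\pi h\,\E Y_i+o(\eta).
\end{equation}

\emph{Step 2: the pool of switchers.}
Let $d=O(\eta)$ be the average of $p_k-h$ over high firms. Below, $o(y+\eta)$ stands for $y+\eta$ times a bounded factor that vanishes as $y\to0$ and $n\to\infty$. For $y\le\delta$, a high firm $k$ contributes $Q-g(z)(y+h-p_k)+o(y+\eta)$ to $R_i(y)$. A low firm contributes $1-G(s)+O(y+\eta)$. By~\eqref{eq:scale}, $m/(nQ)\sim\eta/\pi$, and leaving out firm $i$ changes the sum by only $O(1)=o(n\eta)$. Therefore
\begin{equation}
\label{eq:R}
R_i(y)=nQ\Big[1-\tau(y-d)-\Big(\frac{G(s)}{\pi}-\frac1h\Big)\eta+o(y+\eta)\Big].
\end{equation}

\emph{Step 3: the low markups.}
Let $i$ be a low firm, $D_i=H_i+A_i$, and $w_i(x)=S_i(p_i+x)/S_i(p_i)$. Divide $D_i(p_i)$ and $-D_i'(p_i)$ by $W_i(p_i)$. By~\eqref{eq:Aprime} and~\eqref{eq:R}, up to negligible terms,
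\begin{equation}
\label{eq:ratio}
\frac{D_i(p_i)}{-D_i'(p_i)}=
\frac{\int g(x)w_i(x)[1-\tau x+o(x+\eta)]\,dx+H_i(p_i)/W_i(p_i)}
{a+\int g'(x)w_i(x)[1+O(x)]\,dx+O(\eta^2)} .
\end{equation}
The integrals run over $[0,\delta-p_i]$, and both square brackets stand for the positive ratio $R_i(p_i+x)/R_i(p_i)$.

Let $w(x)=[1-G(x)]^{m-1}$. Then $mgw$ is the density of the smallest of $m$ mismatches, whose mean is $\sim\eta$, and also $\int w\sim\eta$. Let $\Delta$ be the difference between the largest and the smallest low markup. On the range of integration,
\begin{enumerate}[(a)]
\item $w_i\ge w$ for the cheapest low firm;
\item $w_i(x)=w(x)e^{O(m\Delta x)}$ for the dearest low firm;
\item $S_i(p_i+x)=w(x)e^{O(m\Delta)}$ for every low firm.
\end{enumerate}
Claim (a) holds because $S_i(p_i)=1$ and $p_i-p_j\le0$. Claim (b) holds because $p_i-p_j\in[0,\Delta]$ for low $j$, and $\log(1-G)$ has a Lipschitz derivative on $[0,\delta]$. Claim (c) holds because $\log(1-G)$ is Lipschitz on $(-\infty,\delta]$.

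Start from $\Delta=O(\eta)$. The denominator in~\eqref{eq:ratio} is $a+O(\eta)$, and $H_i/W_i=O(\eta^2)$. So~\eqref{eq:ratio} equals $\eta+O(\eta^2)$ for the dearest low firm by (b), and is at least $\eta-O(\eta^2)$ for the cheapest by (a). A zero markup is not optimal, so $u_i'(p_i)\ge0$, which means that $p_i$ is at most~\eqref{eq:ratio}. Applied to the dearest firm, this shows that all low markups are at most $\eta+O(\eta^2)$. They are therefore interior, and each equals its ratio~\eqref{eq:ratio}. The bound for the cheapest firm now gives $p_i=\eta+O(\eta^2)$ for all low firms.

Repeat the argument with $\Delta=O(\eta^2)$. By (c), $S_i(p_i)\to1$ and $w_i=(1+O(\eta))w$. So for every low firm the denominator is $a[1+b\eta+o(\eta)]$, and
\[
\frac{H_i(p_i)}{W_i(p_i)}\sim\frac{G(s)}{nQ}\sim\frac{G(s)\eta}{\pi m}.
\]
By (b), the integral in the numerator is $[1-\tau\eta+o(\eta)]/m$ for the dearest low firm. By (a), it is at least such an expression for the cheapest. All low markups lie between the markups of these two firms, so
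\begin{equation}
\label{eq:pL}
p_i=\eta\Big[1+\Big(\frac{G(s)}{\pi}-\tau-b\Big)\eta+o(\eta)\Big].
\end{equation}

\emph{Step 4: profits.}
For every firm we now have $S_i(\eta t)\to e^{-(t-1)_+}$, so $\E Y_i=2\eta+o(\eta)$ by~\eqref{eq:S}. Then~\eqref{eq:env} gives~\eqref{eq:UH} and $d=2\theta\eta+o(\eta)$. By~\eqref{eq:pL}, $\Delta=o(\eta^2)$, so (c) improves to $S_i(p_i+x)=w(x)[1+o(\eta)]$. Integrate~\eqref{eq:R} at $y=p_i+x$ against $g(x)w(x)$, and add $H_i(p_i)=G(s)+o(1)$. For a low firm this yields
\[
D_i(p_i)=\frac{nQ}{m}\Big[1-2\tau(1-\theta)\eta+\frac\eta h+o(\eta)\Big].
\]
Multiplying by~\eqref{eq:pL} and using~\eqref{eq:scale},
\[
u_i(p_i)=\pi(M_n/m)^2\big[1+(B+2/h)\eta+o(\eta)\big],
\]
which is~\eqref{eq:UL}.

\emph{Step 5: joining the discounters.}
Let $j$ be a high firm and $i$ a low one. On $[0,\delta]$ we have $S_j(y)=S_i(y)[1-G(y-p_i)]$ and $R_j=R_i+O(1)$. On $I_L$ we have $H_j=H_i+O(\eta)$. So for $p\in I_L$,
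\[
u_i(p)-u_j(p)=p\int_p^\delta g(y-p)W_i(y)G(y-p_i)\,dy+O(\eta^2).
\]
The right side is $O(\eta)$ throughout $I_L$. If $p\sim\eta$, it is
\[
\sim nQa^2\eta^3\int_1^\infty(t-1)e^{-(t-1)}dt\sim\frac\pi m .
\]
By Lemma~\ref{lem:concave}, $u_i(p)\le u_i(p_i)-n(p-p_i)^2/C$ on $I_L$. The maximiser $p$ of $u_j$ on $I_L$ therefore satisfies $n(p-p_i)^2=O(\eta)$, so $p\sim\eta$. Evaluating the difference at this $p$ and at $p_i$ gives $\max_{I_L}u_j=u_i(p_i)-\pi/m+o(\eta)$. This is~\eqref{eq:UD}.
\end{proof}

\begin{thm}
\label{thm:pure}
Fix $s\in(0,1-c)$ and let the market be nondegenerate. For every $\zeta>0$ and all large $n$:
\begin{enumerate}[(i)]
\item in any pure equilibrium, the number of discounters lies in $[\xi_n-\frac12-\zeta,\ \xi_n+\zeta]$;
\item if an integer $m$ lies in $[\xi_n-\frac12+\zeta,\ \xi_n-\zeta]$, then there is a pure equilibrium with two distinct prices and $m$ discounters.
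\end{enumerate}
Consequently, the set of $n$ for which a pure equilibrium exists has natural density $1/2$.
\end{thm}
\begin{proof}
Consider restricted equilibria with $m\sim M_n$. Since $S_i(\eta t)\to e^{-(t-1)_+}$, equations~\eqref{eq:scale}, \eqref{eq:S} and~\eqref{eq:R} give, uniformly in $i$ and $p$,
\[
u_i(p)=pG(s-p)+\pi\psi_0(p/\eta)+o(1),\qquad
\psi_0(q)=\begin{cases}q(2-q),&q\le1,\\ qe^{1-q},&q\ge1.\end{cases}
\]
For $3\eta/2<p\le\sqrt\eta$, this is at most $\pi\psi_0(3/2)+o(1)$. For $p>\sqrt\eta$ outside $I_H$, it is at most $\sup_{p\notin I_H}pG(s-p)+o(1)$. Both limits are below $\pi$, whereas each firm earns $\pi+o(1)$. So for large $n$, no deviation outside $I_L\cup I_H$ is profitable.

A restricted equilibrium is therefore an equilibrium exactly when the ratio $\max_{I_L}u_i/\max_{I_H}u_i$ is at least one for all low firms and at most one for all high firms. By Lemma~\ref{lem:second} and $M_n\eta\to1/a$, the square root of this ratio equals
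\begin{equation}
\label{eq:window}
\frac{\xi_n+o(1)}{m}\ \text{ for low firms},\qquad
\frac{\xi_n-\frac12+o(1)}{m}\ \text{ for high firms}.
\end{equation}
By Theorem~\ref{thm:main}, any sequence of pure equilibria eventually consists of restricted equilibria with $m\sim M_n$. So~\eqref{eq:window} proves (i). For $m$ as in (ii), Lemma~\ref{lem:concave} supplies a two-price restricted equilibrium, and~\eqref{eq:window} shows that it is an equilibrium.

For the last claim, fix $0\le t<t'\le1$. For a large integer $k$, the number of $n$ with $\xi_n\in[k+t,k+t')$ is $2(t'-t)ka\pi/Q+O(1)$. Summing over $k$ shows that the fractional part of $\xi_n$ is uniformly distributed. By (i) and (ii), the lower and upper densities of the set of $n$ with a pure equilibrium lie within $2\zeta$ of $1/2$. Let $\zeta\to0$.
\end{proof}

The constant $1/2$ does not depend on the distribution, for the following reason. One more discounter lowers each discounter's equilibrium profit by a fraction of about $2/m$. Half of the loss comes from a smaller market share and half from a lower price. A firm that deviates to a discount bears only the first half, because its rivals do not adjust their prices. For half of all market sizes, joining the discounters is thus profitable before prices adjust and unprofitable afterwards, and some firm must randomise.

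For uniform valuations and $c=0$, the theorem applies to every $s\in(0,1)$ other than $2/3$, with
\[
\xi_n=\frac{\sqrt{2(2-s)n}}{s}+\frac1s-\frac{2}{2-s}.
\]

\section{Extensions and discussion}
\label{sec:ext}

\textbf{Price discrimination.}
Suppose each firm may set one markup for its own visitors and another for switchers, both in $[0,1-c]$. Such pricing is studied by \cite{chen1997} and \cite{armstrong2019}, and in this model by \cite{heinsalu2021}. No firm then has to choose between the two groups of buyers, and the free-switching rate of convergence returns for the switchers.

\begin{prop}
\label{prop:pd}
Assume~\eqref{eq:tail}, and fix $s\in(0,1-c)$ at which $h$ is unique. Along any sequence of equilibria with price discrimination, all markups for switchers are $\sim\rho(n)$, and all markups for own visitors tend to $h$. For large $n$, every firm earns strictly more in any equilibrium without discrimination than in any equilibrium with it.
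\end{prop}
\begin{proof}
Let $p_j$ be the markup for switchers and $p_j^0$ the markup for own visitors. Define $T_j$, $Y_i$, $\varepsilon$ and $K$ from the $p_j$. In~\eqref{eq:W} and in the definition of $\bar Q$, replace $T_k(y+s)$ by $\E\, G(y+s-p_k^0)$. Scaled profit is $p^0H_i(p^0)+pA_i(p)$, and the two terms are maximised separately.

The proofs of $\varepsilon\to0$, \eqref{eq:exp}, \eqref{eq:home} and Lemma~\ref{lem:limit} are unchanged. By~\eqref{eq:A}, every switcher markup in the support is $\sim q^*\varepsilon$. Step~2 of the proof of Theorem~\ref{thm:main} applies with $m=n$ and gives $q^*\varepsilon\sim\rho(n)$. So $\varepsilon$ and $K$ are $O(n^{-1/\alpha})$. By~\eqref{eq:home}, the markups $p^0$ tend to $h$, and scaled profit is $\pi(s)+O(n^{-1/\alpha})$.

Without discrimination, Theorem~\ref{thm:main} implies $Y_i\ge\rho(m_n)/2$ for large $n$. The markup $h+\rho(m_n)/2$ then yields scaled profit at least $\pi(s)+(1-Q)\rho(m_n)/2$. The last term is of order $n^{-1/(\alpha+1)}$, which dominates $n^{-1/\alpha}$.
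\end{proof}

In a large market, a ban on charging own visitors more than switchers thus leaves the limiting price at almost all sellers at $c+h$. In the leading case it multiplies the switchers' markup by a factor of order $\sqrt n$, and every firm gains.

\textbf{Discussion.}
With costly switching, the number of sellers overstates the competition that a mobile buyer enjoys. In the leading case, halving her markup takes four times as many sellers, where free switching would require twice as many. Most of the additional sellers serve only their own visitors. Industry profit tends to $\pi(s)$, which increases in $s$. A large industry of this kind therefore loses from co-location or a common directory, if lowering $s$ is all that these do.

The results are asymptotic, and the proofs give no explicit bound on how large $n$ must be. They rely on bounded valuations, which keep a positive fraction of a firm's visitors within $s$ of the best possible match however many rivals enter. Unbounded valuations, densities that explode at the top ($\alpha<1$) and unequal initial shares are not covered.

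\end{document}
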